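# The Approximation Threshold for Price Manipulation by Aggregators in Meshed Electricity Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator can raise the prices it is paid by curtailing its generation. We determine how well its optimal revenue can be approximated in polynomial time on arbitrary DC networks, with any number of aggregator buses, assuming that the prices at those buses stay in a fixed band. For every band and every common limit on the curtailed fraction, the threshold is the worst-case gap of one linear program. A rounding algorithm comes arbitrarily close to this threshold with exactly feasible curtailments. Exceeding it by a constant is NP-hard, even on planar networks of maximum degree three. When the price floor is zero, the threshold has an explicit formula and the rounding is a one-dimensional search. Finally, if prices are nonnegative and availability varies by a common random factor with nonincreasing density, curtailing at most a fraction $\tau$ multiplies expected revenue by at most $(1+\sqrt\tau)/(1-\sqrt\tau)$. This constant is sharp.

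**Index Terms.** Aggregators, strategic curtailment, market power, locational marginal price (LMP), hardness of approximation.

## I. Introduction

A system operator cannot easily tell whether a fleet of solar panels delivered all it could. Ruhi, Dvijotham, Chen and Wierman [1] showed that the owner of such a fleet can exploit this. In their experiments, curtailing 1% of output often raised profit by more than 25%.

Finding the best curtailment is a bilevel program. The algorithms in [1] treat two cases: an aggregator at one bus, and a radial network on which small constraint violations are allowed. Wholesale prices, however, are formed on meshed networks, and aggregators are spread over many buses. This general case is left without a guarantee. It matters to the aggregator, which needs a strategy, and to the regulator, which needs a bound on what any strategy can earn.

### A. Summary of Contributions

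We assume throughout that dispatch is feasible and that the LMPs at the aggregator's buses lie in a fixed band.

First, we identify the best revenue guarantee available in polynomial time, unless P = NP (Theorem 4). It is obtained by rounding one linear program. The result covers negative prices. It also covers algorithms that may curtail more than the benchmark they are compared with. The hardness holds instance by instance: every strictly feasible point of the linear program can be turned into a real manipulation that is NP-hard to detect (Theorem 3).

Second, we compute the threshold when the price floor is zero (Theorem 5 and Corollary 6). Against a benchmark with limited curtailment, curtailing all buses by the same fraction has the best possible worst-case ratio. For unlimited curtailment and positive prices within a factor $H$, the optimal approximation factor is $1+\ln(H/4)+o(1)$ as $H\to\infty$.

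Third, for nonnegative prices, we prove a sharp square-root law for the gain averaged over a common availability factor with nonincreasing density (Theorem 7). A 1% curtailment is then worth at most about 2% at one bus, but up to about 22% on a network.

### B. Related Work

*Strategic behavior in nodal markets.* Bilevel bidding models are usually solved by local or mixed-integer methods [2], [3]. Ghamkhari et al. [4] give a semidefinite relaxation with good numerical performance, and note that their recovery step guarantees neither optimality nor running time. Lin and Bitar [5] relate market power at equilibrium to network structure. We know of no earlier matching algorithm and hardness result for the problem of [1].

*Relaxations of bilevel programs.* Our linear program combines strong duality, used in [3] to linearize revenue, with McCormick envelopes [6]. Kleinert et al. [7] use this combination to derive cuts. What is new here is its optimality.

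*Algorithmic pricing.* Searching along one scale gives logarithmic guarantees in Stackelberg and item pricing [8], [9]. We adapt that argument and the equal-revenue curves that make it tight. We also shrink a solution to make it robust, as is done for contracts in [10].

*Gaps and hardness.* Raghavendra [11] converts relaxation gaps of constraint satisfaction problems into Unique Games hardness. Raghavendra and Steurer [12] match those gaps by merging variables. We follow this plan, with a reduction from Label Cover. Splitting a variable into many copies comes from symmetry-gap arguments [13], [14], and we index the copies by the long code [15]. DC switching is known to be hard on planar networks of degree three [16], and linear programs have been encoded in other flow models [17].

## II. System Model

We use the ex-post market of [1], written with phase angles $\theta$. Bus $j$ has generation $p_j$, load $d_j$, offer price $o_j$ and curtailment $\alpha_j$. A line $jj'$ with susceptance $B_{jj'}>0$ carries $f_{jj'}=B_{jj'}(\theta_j-\theta_{j'})$. The operator solves
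$$
\begin{aligned}
\min_{\Delta p,\theta}\quad&\textstyle\sum_j o_j\Delta p_j\\
\text{s.t.}\quad&\textstyle p_j+\Delta p_j-\alpha_j-d_j=\sum_{j'}f_{jj'}\quad\text{for all }j,\\
&\underline{\Delta p}\le\Delta p\le\overline{\Delta p},\qquad \underline f\le f\le\overline f .
\end{aligned}\tag{1}
$$
All data are rational.

The aggregator has available output $w_i>0$ at buses $i=1,\dots,k$, in units such that $\sum_iw_i=1$. It delivers the fraction $x_i=1-\alpha_i/w_i$, and $\alpha_j=0$ at other buses. Write $\langle\lambda,x\rangle=\sum_iw_i\lambda_ix_i$.

### A. Prices and the Price Band

Let $v(x)$ be minus the optimal value of (1). This function is concave. By duality, the possible LMP vectors at the aggregator's buses form the set
$$
\partial v(x)=\{\lambda:\ v(z)\le v(x)+\langle\lambda,z-x\rangle\text{ for all }z\}.
$$

**Assumption.** For all $x\in[0,1]^k$, problem (1) is feasible and $\partial v(x)\subseteq[\ell,h]^k$.

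Here $\ell<h$ are fixed rationals with $h>0$. We choose the currency so that $|\ell|,h\le1$.

Now let the operator buy at price $h$ and dispose at price $\ell$, without limit, at the aggregator's buses. Under the assumption, this changes neither $v$ nor $\partial v$ on $[0,1]^k$. Thus every network gives a market in the following sense.

**Definition 1.** A **market** consists of weights $w$ and a concave function $v:\mathbb R^k\to\mathbb R$ with $\partial v\subseteq[\ell,h]^k$ everywhere. The function is given as the value of a rational linear program whose right-hand side is affine in $x$.

The converse is proved in Appendix A.

**Lemma 1.** Given a market, one can construct in polynomial time a planar network of maximum degree three, with the same weights, whose value function equals $v$ plus a constant on $[-1,2]^k$. All its offers equal $\ell$ or $h$.

This network has the prices of the market on $[0,1]^k$, so it satisfies the assumption.

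## III. The Market Power of the Aggregator

### A. A Revenue-Maximizing Aggregator

Fix a rational $a\in[0,1)$. If each bus must deliver at least the fraction $a$, the optimal revenue is
$$
R_a=\max\{\langle\lambda,x\rangle:\ x\in[a,1]^k,\ \lambda\in\partial v(x)\}.
$$
The optimal curtailment profit of [1] is $R_a$ minus the revenue at $x=\mathbf 1$. The basic problem there has $a=0$, and the experiments have $a=0.99$.

We say that $x$ **earns** $s$ if $\langle\lambda,x\rangle\ge s$ for *every* $\lambda\in\partial v(x)$. The largest such $s$, the *earnings* of $x$, can be computed by linear programming. Our algorithms are judged by their earnings, whereas $R_a$ uses the most favorable prices. The results therefore hold under any rule for breaking ties between LMPs.

### B. A Computable Bound on Market Power

Define
$$
v^*(\lambda)=\sup_z\{v(z)-\langle\lambda,z\rangle\},\qquad W(x,\lambda)=v(x)-v^*(\lambda).
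$$
The function $W$ is concave. It satisfies $W(x,\lambda)\le\langle\lambda,x\rangle$, with equality exactly when $\lambda\in\partial v(x)$.

For scalars $(x,\lambda)\in[a,1]\times[\ell,h]$, let
$$
m(x,\lambda)=\max\{\ell x+a\lambda-a\ell,\ \ hx+\lambda-h\}.
$$
This is the convex McCormick envelope of the product, and
$$
x\lambda-m(x,\lambda)=\min\{(x-a)(\lambda-\ell),\ (1-x)(h-\lambda)\}\ge0.\tag{2}
$$

**Definition 2.** Put $S(x,\lambda)=W(x,\lambda)-\sum_iw_i\,m(x_i,\lambda_i)$. The **relaxed revenue** is
$$
U_a=\max\{W(x,\lambda):\ S(x,\lambda)\ge0,\ x\in[a,1]^k,\ \lambda\in[\ell,h]^k\}.\tag{3}
$$
A feasible point is **strict** if $S>0$.

Problem (3) is a linear program of polynomial size. A primal copy of the dispatch problem describes $v$, and a dual copy describes $v^*$. The following is proved in Appendix B.

**Proposition 2.** Every market has $R_a\le U_a$. If $\ell\ge0$ and $0\le t<a$, then
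$$
U_a\le\frac{v(\mathbf 1)-v(t\mathbf 1)}{1-t/a}.
$$

With nonnegative prices and $a>0$, two runs of the dispatch thus bound every strategy of the aggregator.

## IV. Optimizing Curtailment Revenue

### A. The Bound Cannot Be Improved

To *split* a market, replace each aggregator bus $i$ by several equal buses, called *sites*, of total weight $w_i$. For a strategy $x$ on the sites, let $\bar x_i$ be its average over the sites of $i$. The split network *imitates* the market at $x$ if its price vectors are exactly those that give every site of $i$ the price $\lambda_i$, for some $\lambda\in\partial v(\bar x)$.

**Theorem 3.** Fix a market $M$, a strict point $(x^\circ,\lambda^\circ)$ of (3), and $\epsilon>0$. There is a polynomial-time map from 3-CNF formulas to planar networks of maximum degree three that split $M$ and satisfy the assumption, such that:

1. If the formula is unsatisfiable, the network imitates $M$ at every strategy. In particular, it has the same $R_b$ as $M$ for all $b\in[0,1)$.
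2. If the formula is satisfiable, some strategy with entries in $[a,1]$ earns $W(x^\circ,\lambda^\circ)-\epsilon$.

In both cases, the network imitates $M$ at all strategies that treat the sites of each bus alike.

The proof is in Appendix C. If $M$ has a strict point, then by concavity it has strict points of value arbitrarily close to $U_a$. Unless P = NP, every polynomial-time upper bound on $R_a$ must then report at least $U_a(M)-\epsilon$ on some network that merely imitates $M$.

### B. An Optimal Algorithm for Every Price Band

Fix a rational $b\in[0,a]$. We let the algorithm choose from $[b,1]^k$ and compare it with $R_a$. The case $b=a$ is ordinary approximation. For $c<h$, define the **gap curve**
$$
\Gamma(c)=\inf\{R_b(M):\ M\text{ is a market with }U_a(M)\ge c\}.
$$
Apart from $c$, it depends only on $a,b,\ell,h$.

> **Algorithm 1** (with a small rational parameter $\eta>0$)
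> 1. Find an optimal solution $(x^\circ,\lambda^\circ)$ of (3).
> 2. Round each $x_i^\circ$ to a grid of mesh at most $\eta$ in $[a,1]$. Buses with the same rounded value form a class.
> 3. Try all strategies that are constant on classes and take values in a grid of mesh at most $\eta^2$ in $[b,1]$. Return one with the highest earnings.

There are $O(1/\eta)$ classes, so the number of strategies tried is bounded independently of the network.

**Theorem 4.** Fix the price band, $0\le b\le a<1$, $c<h$ and $\epsilon>0$.

1. For a sufficiently small constant $\eta$, Algorithm 1 runs in polynomial time and earns $\Gamma(c)-\epsilon$ in every market with $R_a\ge c$.
2. Unless P = NP, no polynomial-time algorithm finds a strategy in $[b,1]^k$ earning $\Gamma(c)+\epsilon$ on every planar network of maximum degree three that satisfies the assumption and has $R_a\ge c$.

The proof is in Appendix D.

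### C. Explicit Thresholds for Nonnegative Prices

When prices are nonnegative, a one-dimensional search replaces the enumeration.

> **Algorithm 2** (with a small rational parameter $\eta>0$)
> 1. Find an optimal solution $(x^\circ,\lambda^\circ)$ of (3).
> 2. For $x\in\{x^\circ,\mathbf 1\}$ and integers $0\le j\le\eta^{-2}$, try the coordinatewise maximum of $b\mathbf 1$ and $(1+\eta)^{-j}x$. Return the best.

For the band $[0,1]$ and $\beta\ge0$, put
$$
\psi_\beta(x,\lambda)=\lambda\max\{b,e^{-\beta}x\},\qquad
\Psi_\beta(c)=\max\{\mathbb E_\nu\psi_\beta:\ \mathbb E_\nu m\le c\},
$$
where $\nu$ ranges over probability distributions on $[a,1]\times[0,1]$.

**Theorem 5.** For the band $[0,1]$, all $0\le b\le a<1$, and $0<c<1$,
$$
\Gamma(c)=\sup_{\beta>0}\frac{c-\Psi_\beta(c)}{\beta}.\tag{4}
$$
In this case Algorithm 2 also has the guarantee of Theorem 4(1).

**Corollary 6.**

1. For the band $[0,1]$, $a=b=0$ and $0<c<1$, the threshold $\Gamma(c)$ is the unique $s\in(0,c)$ with
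$$
c=s\Big(1+\ln\frac{1+3c}{4s}\Big).
$$
2. For the band $[0,1]$ and $a>0$, let
$$
\rho(a,b)=\sup_{b\le t\le a,\ t>0}\frac{1-t/a}{\ln(1/t)}.
$$
For fixed $\epsilon>0$, a uniform strategy in $[b,1]^k$ earning $(\rho-\epsilon)R_a$ can be found in polynomial time. Guaranteeing $(\rho+\epsilon)R_a$ with arbitrary strategies in $[b,1]^k$ is NP-hard.
3. For the band $[1/H,1]$ with $H\ge2$, and $a=b=0$, let $g_j\ge1$ solve $g=1+\ln\frac{H+jg}{4}$, for $j=2,3$. Then $R_0$ can be approximated within a factor $g_3+\epsilon$ in polynomial time, for fixed $\epsilon>0$. Approximating it within $g_2$ is NP-hard. Both numbers are $1+\ln(H/4)+o(1)$ as $H\to\infty$.

The hardness statements hold on planar networks of maximum degree three.

The proofs are in Appendices E and F. For example, $\rho(0.99,0.95)\approx0.79$. A uniform curtailment of at most 5% therefore secures about 79% of the best revenue under a 1% limit. Since $\rho(a,a)=0$, no constant ratio is possible for this band without the extra allowance, unless P = NP. In part 3 with $H=100$, the optimal factor lies between 4.30 and 4.35.

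## V. The Impact of Small Curtailments

### A. An Example of Hidden Market Power

We use the band $[0,1000]$ in dollars per MWh. Consider one bus whose price is 30 for $x>0.95$ and 1000 for $x<0.95$. Let $a=0.99$. At $(x^\circ,\lambda^\circ)=(0.9995,37)$,
$$
W=30\cdot0.0495+37\cdot0.95=36.635,\qquad m=36.63,
$$
so this point is strict. By Theorem 3, it is NP-hard to distinguish the following two kinds of network:

- No curtailment below 5% per site changes any of the aggregator's prices.
- Some curtailment of at most 1% per site raises its revenue by at least 22%.

In particular, under a 1% limit the curtailment *profit* has no polynomial-time multiplicative approximation, unless P = NP.

### B. The Average Gain

A large gain might occur only at rare operating points, so we now average over availability. Let the available output be $Tw$, where $T\in[0,1]$ is random. Let $r(T)$ be the revenue at $x=T\mathbf 1$, which is unique for almost every $T$. For $0<\tau<1$, let $R(T)$ be the largest revenue over $x\in[(1-\tau)T,T]^k$.

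**Theorem 7.** If prices are nonnegative and $T$ has a nonincreasing density on $[0,1]$, then in every market
$$
\mathbb E\,R(T)\le\frac{1+\sqrt\tau}{1-\sqrt\tau}\ \mathbb E\,r(T).
$$
For price floor zero the constant is best possible, even for uniform $T$ and planar networks of maximum degree three. For an aggregator at one bus, it can be replaced by $(1-\tau)^{-2}$.

The proof is in Appendix G. Spreading over many buses can thus raise the average relative gain from order $\tau$ to order $\sqrt\tau$.

## VI. Concluding Remarks

Under a price band, the linear program (3) determines both what an aggregator can guarantee and what a regulator can certify in polynomial time, in the worst case.

The hard networks are engineered. They use wide redispatch intervals and widely varying line data, and prices away from the aggregator's buses may leave the band. Restrictions on these features might allow better guarantees. We have not found an exact formula for $\Gamma$ when the price floor is nonzero.

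## Appendix

### A. Proof of Lemma 1

*Step 1: elementary inequalities.* Put $q_i=w_ix_i$ and
$$
C(q)=\frac{\ell\sum_iq_i-v(x)}{h-\ell}.
$$
This function is convex, and it is nonincreasing because prices are at least $\ell$. The program defining $v$ gives a polyhedron $Z$ that projects onto $\{z_0\ge C(z_1,\dots,z_k)\}$. Hence
$$
C(q)=\min\{y:\ z\in Z,\ z_0\le y,\ z_i\le q_i\ (1\le i\le k)\}.
$$
Substitute $z_j=\theta_j-\theta_*$ for all coordinates of $z$. After scaling, each nontrivial inequality of $Z$ reads $\Theta-\Theta'\le u$, where $\Theta$ and $\Theta'$ are convex combinations of the new variables.

Call an inequality *elementary* if it has the form
$$
\pm\big(t\theta+(1-t)\theta'-\theta''\big)\le u,\qquad0<t\le1.\tag{5}
$$
Two terms of $\Theta$ can be merged using a new variable that is at least their weighted mean. For $\Theta'$, use a variable that is at most the mean. Repeating this makes all inequalities of $Z$ elementary. The remaining $k+1$ inequalities have the form (5) with the minus sign, $t=1$, $\theta=\theta_*$, and $u=q_i$ or $u=y$.

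*Step 2: planarity and degree.* Draw the incidence graph of variables and inequalities with straight edges in general position. The crossings cut each edge into pieces. The piece at the variable's end keeps that variable, and every other piece gets a new one. The inequality at the other end uses the variable of the last piece.

At a crossing, let $\theta_1,\dots,\theta_4$ be the variables of the four pieces in cyclic order. Put a new variable $\theta_0$ at the crossing, and put one of the following inequalities in each quadrant:
$$
\tfrac{\theta_1+\theta_2}2\le\theta_0,\qquad \tfrac{\theta_2+\theta_3}2\ge\theta_0,\qquad \tfrac{\theta_3+\theta_4}2\le\theta_0,\qquad \tfrac{\theta_4+\theta_1}2\ge\theta_0 .
$$
They can be satisfied exactly when $\theta_1=\theta_3$ and $\theta_2=\theta_4$. The new system is equivalent to the old one, and its incidence graph is planar.

Next replace each variable with $d>3$ occurrences by $d$ copies, in their cyclic order, subject to $\theta^1\le\dots\le\theta^d\le\theta^1$. The graph remains planar and has maximum degree three. The inequalities containing $q$ or $y$ lie in one component, and we discard any other component.

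*Step 3: the network.* Use this graph as the network. A variable becomes a bus with offer $\ell$ and a wide redispatch interval. Its phase angle is the value of the variable.

An inequality (5) becomes a bus with net injection $\pm(L-u)$, where $L$ is large. It is joined to $\theta,\theta',\theta''$ by susceptances $t,1-t,1$, omitting the second line if $t=1$. Let $\sigma$ be the left side of (5) minus $u$. By power balance, the flow from this bus to $\theta''$ is $\pm(\sigma+L)/2$. Give that line the capacity $L/2$. Its limit then says exactly that $-2L\le\sigma\le0$.

For $u=q_i$, the injection $q_i-L$ consists of the aggregator's output and a fixed load. For $u=y$, let $y$ be the redispatch of a generator with offer $h$ and a wide interval. No other inequality bus can be redispatched. By total power balance, the cost is
$$
(h-\ell)y-\ell\sum_iq_i+\text{const}.
$$

By Cramer's rule, for every $x\in[-1,2]^k$ the system of inequalities has a solution minimizing $y$ whose entries are bounded by $2^{\mathrm{poly}}$. Choose $L$ large enough for all these solutions. Then do the same for the other line limits and the wide intervals. The minimum cost is now $(h-\ell)C(q)-\ell\sum_iq_i+\text{const}=-v(x)+\text{const}$. ∎

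### B. Proof of Proposition 2

If $x\in[a,1]^k$ and $\lambda\in\partial v(x)$, then $W=\langle\lambda,x\rangle$, and $S\ge0$ by (2). Thus $R_a\le U_a$.

Let $\ell\ge0$. Then $v$ is nondecreasing and $m(x_i,\lambda_i)\ge a\lambda_i$. Every feasible point of (3) therefore has $a\langle\lambda,\mathbf 1\rangle\le W$. Taking $z=t\mathbf 1$ in the definition of $v^*$ gives
$$
W\le v(x)-v(t\mathbf 1)+t\langle\lambda,\mathbf 1\rangle\le v(\mathbf 1)-v(t\mathbf 1)+\tfrac taW .
$$
Rearranging proves the bound. ∎

### C. Proof of Theorem 3

We use the Label Cover theorem [18], [19]. For each $\delta'>0$ there are finite sets $\Sigma',\Sigma$ and a polynomial-time map from 3-CNF formulas to bipartite graphs with the following properties. Each edge $e=(u',u)$ carries a map $\pi_e:\Sigma'\to\Sigma$, and a labeling $\sigma$ of the vertices satisfies $e$ if $\pi_e(\sigma(u'))=\sigma(u)$. For a satisfiable formula, some labeling satisfies all edges. For an unsatisfiable formula, no labeling satisfies more than a fraction $\delta'$.

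*Construction.* The function $W$ is continuous on its domain, which is a rational polyhedron. We may therefore assume that $(x^\circ,\lambda^\circ)$ is rational. Write $W^\circ$ and $S^\circ$ for the values there. Choose a rational $\delta$ with $0<2\delta<\min\{\epsilon,S^\circ\}$, and take $\delta'=\delta^2/4$.

Choose an integer $D\ge1$ such that all the numbers
$$
n_i=D\,\frac{x_i^\circ-a}{1-a},\qquad n_i'=D\,\frac{\lambda_i^\circ-\ell}{h-\ell}
$$
are integers. On $[D]=\{1,\dots,D\}$, let $\xi_i$ equal $1$ at the first $n_i$ points and $a$ elsewhere. Let $\zeta_i$ equal $h$ at the last $n_i'$ points and $\ell$ elsewhere. One of the products $(\xi_i-a)(\zeta_i-\ell)$ and $(1-\xi_i)(h-\zeta_i)$ vanishes identically. Under the uniform distribution, this gives
$$
\mathbb E\xi_i=x_i^\circ,\qquad\mathbb E\zeta_i=\lambda_i^\circ,\qquad\mathbb E\,\xi_i\zeta_i\le m(x_i^\circ,\lambda_i^\circ).\tag{6}
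$$

The sites of bus $i$ are the triples $(i,e,F)$, where $e$ is an edge and $F:\Sigma\to[D]$ is any function. Since $D$ and $\Sigma$ are fixed, there are polynomially many sites.

Let $P$ be the polytope of families $\mu$ that assign a distribution on labels to each vertex, such that $\pi_e$ maps $\mu_{u'}$ to $\mu_u$ for every edge $e=(u',u)$. For $\mu\in P$, define the prices
$$
\lambda^\mu_{i,e,F}=\sum_{s\in\Sigma}\mu_u(s)\,\zeta_i(F(s))\in[\ell,h].
$$
Using the site weights in the inner product, set
$$
G(x)=\delta+v^*(\lambda^\circ)+\min_{\mu\in P}\langle\lambda^\mu,x\rangle,\qquad v'(x)=\min\{v(\bar x),G(x)\}.
$$
If $P$ is empty, the formula is unsatisfiable and we take $v'(x)=v(\bar x)$.

Dualizing the minimum over $P$ expresses $v'$ as a linear program of polynomial size. Its supergradients are convex combinations of vectors in the band, so it defines a market. We output the network given by Lemma 1.

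*Strategies that treat sites alike.* For fixed $i$ and $e$, the average of $\lambda^\mu_{i,e,F}$ over $F$ is $\lambda^\circ_i$. If $x$ is constant on the sites of each bus, it follows that
$$
G(x)=\delta+v^*(\lambda^\circ)+\langle\lambda^\circ,\bar x\rangle\ge v(\bar x)+\delta.\tag{7}
$$
Thus $v'$ agrees with $v(\bar x)$ near such a point, and the network imitates $M$ there.

*Unsatisfiable formulas.* Let $\mu\in P$, and draw all labels independently from $\mu$. The edge $e=(u',u)$ is satisfied with probability $\sum_s\mu_u(s)^2$. The average of this sum over the edges is therefore at most $\delta^2/4$.

For uniformly random $F$, the values $\zeta_i(F(s))$ are independent and have variance at most 1. Hence the variance of $\lambda^\mu_{i,e,F}$ is at most $\sum_s\mu_u(s)^2$. For $\|x\|_\infty\le2$, the Cauchy–Schwarz inequality now gives
$$
|\langle\lambda^\mu,x\rangle-\langle\lambda^\circ,\bar x\rangle|\le2\cdot\tfrac\delta2=\delta .
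$$
So $G(x)\ge v^*(\lambda^\circ)+\langle\lambda^\circ,\bar x\rangle\ge v(\bar x)$. Thus $v'(x)=v(\bar x)$ on a neighborhood of all strategies, which proves part 1.

*Satisfiable formulas.* Let $\sigma$ satisfy all edges. Consider the strategies
$$
x^0_{i,e,F}=x_i^\circ,\qquad x^1_{i,e,F}=\xi_i\big(F(\sigma(u))\big).
$$
On the segment between them, all entries lie in $[a,1]$ and $\bar x=x^\circ$. By (7), $G(x^0)\ge v(x^\circ)+\delta$. The point masses at $\sigma$ form an element of $P$, so (6) gives
$$
G(x^1)\le\delta+v^*(\lambda^\circ)+\sum_iw_im(x_i^\circ,\lambda_i^\circ)=v(x^\circ)+\delta-S^\circ<v(x^\circ)-\delta .
$$
Some $x$ on the segment therefore has $G(x)=v(x^\circ)-\delta$. Near this point, $v'=G$. Since $t\mapsto G(tx)$ is affine for $t>0$, every $\lambda\in\partial v'(x)$ satisfies
$$
\langle\lambda,x\rangle=G(x)-\delta-v^*(\lambda^\circ)=W^\circ-2\delta .
$$
This proves part 2. ∎

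### D. Proof of Theorem 4

Both parts follow from one lemma.

**Lemma 8.** Let $\kappa\in(0,1)$ be rational, and let $\eta<\kappa^2(h-\ell)(1-a)/16$. Let $A$ be the earnings of Algorithm 1 in a market $M$. There is a market $N$ with $R_b(N)\le A+2\kappa$ that has a strict point of value at least $U_a(M)-5\kappa$.

*Proof.* Note that $\eta<\kappa/8$ and $\eta<1-b$. Merge each class into one bus, whose weight is the total weight of the class. Let $\hat v$ be the restriction of $v$ to vectors that are constant on classes. Its supergradients are the weighted class averages of those of $v$. With $\omega=(\ell+h)/2$, define $N$ by
$$
v_N(z)=(1-\kappa)\,\hat v(z+\eta\mathbf 1)+\kappa\omega\langle\mathbf 1,z\rangle .
$$
Its price vectors are $(1-\kappa)\lambda+\kappa\omega\mathbf 1$ with $\lambda\in\partial\hat v(z+\eta\mathbf 1)$. Their entries lie in the band, at distance at least $\kappa(h-\ell)/2$ from both ends.

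*The revenue of $N$.* Let $z$ have entries in $[b,1]$, put $u=z+\eta\mathbf 1$, and let $\lambda\in\partial\hat v(u)$. The entries of $(1-\eta)u$ lie in $[b,1]$. The algorithm therefore tries some $z'$ with $\|z'-(1-\eta)u\|_\infty\le\eta^2$.

Choose $\lambda'\in\partial\hat v(z')$ with $\langle\lambda',z'\rangle\le A$. Concavity gives $\langle\lambda'-\lambda,u-z'\rangle\ge0$. Since $u-z'$ is within $\eta^2$ of $\eta u$, we obtain
$$
\langle\lambda,u\rangle\le\langle\lambda',u\rangle+2\eta .
$$
Also $\|u-z\|_\infty=\eta$ and $\|u-z'\|_\infty\le2\eta$, so $\langle\lambda,z\rangle\le A+5\eta$. Passing to the prices of $N$ changes revenue by at most $\kappa$. Hence $R_b(N)\le A+2\kappa$.

*A strict point of $N$.* Let $z^\circ$ list the rounded values of the classes, and let $\bar\lambda$ list the class averages of $\lambda^\circ$. Put
$$
\lambda^1=(1-\kappa)\bar\lambda+\kappa\omega\mathbf 1,\qquad K=\kappa\omega\langle\mathbf 1,z^\circ\rangle .
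$$
The function $v$ is 1-Lipschitz in the maximum norm. This and the definition of $v^*$ give
$$
v_N(z^\circ)\ge(1-\kappa)(v(x^\circ)-2\eta)+K,\qquad v_N^*(\lambda^1)\le(1-\kappa)(v^*(\lambda^\circ)+\eta).
$$
At $Q_1=(z^\circ,\lambda^1)$ we therefore have
$$
W_N(Q_1)\ge(1-\kappa)U_a(M)+K-3\eta\ge U_a(M)-3\kappa .
$$
The function $m$ is convex, is 1-Lipschitz in its first argument, and satisfies (2). So its weighted sum at $Q_1$ is at most
$$
(1-\kappa)\Big(\sum_iw_im(x_i^\circ,\lambda_i^\circ)+\eta\Big)+K\le(1-\kappa)U_a(M)+\eta+K .
$$
It follows that $S_N(Q_1)\ge-4\eta$.

Let $Q_2$ consist of $z=\frac{1+a}2\mathbf 1$ and a price vector of $N$ at $z$. Then $W_N(Q_2)\ge-1$, and (2) gives $S_N(Q_2)\ge\kappa(h-\ell)(1-a)/4$. By concavity and the choice of $\eta$, the point $(1-\kappa)Q_1+\kappa Q_2$ is strict. Since $W_N(Q_1)\le1$, its value is at least $W_N(Q_1)-2\kappa\ge U_a(M)-5\kappa$. ∎

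We next show that $\Gamma$ is continuous on $(-\infty,h)$. It is nondecreasing. It is finite, because revenues are at least $-1$ and the constant price $h$ gives $U_a=h$. Now place two markets side by side, halving their weights and value functions. The new $R_b$ is the average of the two old values, and the new $U_a$ is at least the average. So $\Gamma$ is midpoint convex. A monotone midpoint convex function on an open interval is continuous.

*Part 1.* If $R_a(M)\ge c$, then $U_a(N)\ge c-5\kappa$. Hence $A\ge\Gamma(c-5\kappa)-2\kappa$, which is at least $\Gamma(c)-\epsilon$ for small $\kappa$.

*Part 2.* By continuity, there is a market $M$ with $U_a(M)>c$ and $R_b(M)<\Gamma(c)+\epsilon/2$. Apply Lemma 8 with small $\kappa$, and use $A\le R_b(M)$. The resulting market $N$ has a strict point of value greater than $c$, and $R_b(N)<\Gamma(c)+\epsilon$.

Apply Theorem 3 to $N$. Satisfiable formulas give networks with $R_a\ge c$, and unsatisfiable formulas give networks with $R_b<\Gamma(c)+\epsilon$. Running the supposed algorithm and computing its earnings would decide satisfiability. ∎

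### E. Proof of Theorem 5

Let $s(c)$ denote the right side of (4). Letting $\beta\to\infty$ shows that $s(c)\ge0$.

*The algorithm.* The first two inequalities below hold whenever $\ell\ge0$. Let $x\in\{x^\circ,\mathbf 1\}$, let $x^{(j)}$ be the strategies that Algorithm 2 derives from $x$, and let $A$ be at least their highest earnings.

We have $x^{(j)}-x^{(j+1)}\le\eta x^{(j+1)}$. Using the least favorable price vector at $x^{(j+1)}$ gives $v(x^{(j)})-v(x^{(j+1)})\le\eta A$. Sum the first $\lceil\beta/\ln(1+\eta)\rceil$ of these inequalities, and use that $v$ is nondecreasing. For $\beta$ in any bounded range and small $\eta$, we obtain
$$
v(x)-v\big(\max\{b\mathbf 1,e^{-\beta}x\}\big)\le\big(\beta+\eta(1+\beta)\big)A.\tag{8}
$$
Take $x=x^\circ$, and use the point $\max\{b\mathbf 1,e^{-\beta}x^\circ\}$ in the definition of $v^*(\lambda^\circ)$. This gives
$$
U_a\le\big(\beta+\eta(1+\beta)\big)A+\sum_iw_i\psi_\beta(x_i^\circ,\lambda_i^\circ).\tag{9}
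$$

For the band $[0,1]$, the last sum is at most $\Psi_\beta(U_a)$, because $S(x^\circ,\lambda^\circ)\ge0$. The function $u\mapsto u-\Psi_\beta(u)$ is convex and is nonpositive at 0. If it is positive at $c$, it is therefore nondecreasing beyond $c$.

If $s(c)>0$, choose $\beta$ nearly optimal in (4), and then choose $\eta$ small. By (9), the algorithm earns $s(c)-\epsilon$ whenever $U_a\ge c$. If $s(c)=0$, this is immediate. In particular, $\Gamma(c)\ge s(c)$.

*Matching markets.* We first record a formula for one bus. Let $v(x)=\int_0^xP$, where the price curve $P$ is nonincreasing and equals 1 on $(-\infty,0)$. If $x\ge0$, $\lambda\le1$ and $P\le\lambda$ on $(x,\infty)$, then $v^*(\lambda)=\int_0^x(P-\lambda)_+$. Hence
$$
W(x,\lambda)=\int_0^x\min\{\lambda,P(t)\}\,dt.\tag{10}
$$

Fix $s'>s(c)$, and put $\Phi(\nu,\beta)=\beta s'+\mathbb E_\nu\psi_\beta$. Its maximum over distributions with $\mathbb E_\nu m\le c$ is $\beta s'+\Psi_\beta(c)$. This exceeds $c$ for $\beta>0$ by the choice of $s'$. It also does so for $\beta=0$, since some interior point of $[a,1]\times[0,1]$ has $m=c<x\lambda$. It is continuous in $\beta$ and tends to infinity, so its infimum over $\beta\ge0$ exceeds $c$.

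The function $\Phi$ is continuous, linear in $\nu$ and convex in $\beta$. The admissible distributions form a weakly compact convex set. By the minimax theorem [20], one of them has $\min_\beta\Phi(\nu,\beta)>c$. The functions $m$ and $\psi_\beta$ are Lipschitz, uniformly in $\beta$. We may thus replace $\nu$ by finitely many points $(x_i,\lambda_i)$ with rational weights $w_i$, such that
$$
\min_{\beta\ge0}\Phi(\nu,\beta)>\max\{c,\mathbb E_\nu m\}.\tag{11}
$$

Let $\beta$ attain this minimum. The subgradients of $\psi_\beta(x_i,\lambda_i)$ with respect to $\beta$ are the numbers $-r_i$ with
$$
\begin{cases}
r_i=e^{-\beta}x_i\lambda_i&\text{if }e^{-\beta}x_i>b,\\
r_i\in[0,b\lambda_i]&\text{if }e^{-\beta}x_i=b,\\
r_i=0&\text{if }e^{-\beta}x_i<b.
\end{cases}
$$
By optimality, we can choose them so that $\sum_iw_ir_i\le s'$, with equality if $\beta>0$.

Take independent buses with weights $w_i$. Give bus $i$ the price 1 for $t\le b$, and the price $\min\{1,r_i/t\}$ for $t>b$. In each of the three cases, (10) evaluates to $\psi_\beta(x_i,\lambda_i)+\beta r_i$. The weighted sum of these values is $\Phi(\nu,\beta)$.

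Finally, round the curves down to fine rational staircases. If $b>0$, move the jump at $b$ slightly to the left. By (10) and (11), the point $(x_i,\lambda_i)_i$ remains feasible for (3) with value greater than $c$. On $[b,1]$, bus $i$ receives at most $w_ir_i$, so $R_b\le s'$. Thus $\Gamma(c)\le s'$. ∎

### F. Proof of Corollary 6

*Part 1.* Here $m=\max\{0,x+\lambda-1\}\in[0,1]$, so
$$
x\lambda\le\frac{(1+m)^2}4\le\frac{1+3m}4.\tag{12}
$$
Equality holds at $(1,1)$ and at $(\frac12,\frac12)$. Giving these points the masses $c$ and $1-c$ shows that $\Psi_\beta(c)=e^{-\beta}X$, where $X=(1+3c)/4>c$.

By (4), $\Gamma(c)$ is the least $s$ such that $c\le\beta s+e^{-\beta}X$ for all $\beta>0$. For $0<s\le X$, the infimum of the right side is $s(1+\ln(X/s))$. This expression increases from 0 and exceeds $c$ at $s=c$, which proves the claim.

*Part 2.* For the algorithm, combine Proposition 2 with (8) for $x=\mathbf 1$ and $e^{-\beta}=t$.

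For hardness, let $0<c<a(1-a)$, $\lambda=c/a$ and $x=1-\lambda>a$. Then $m(x,\lambda)=c$. So $\Psi_\beta(c)\ge ct/a$, where $t=\max\{b,e^{-\beta}x\}$. Only values $t<a$ can give a positive term in (4), and $\beta\ge\ln(x/t)$. Hence
$$
\frac{\Gamma(c)}c\le\sup_{b\le t\le a,\ t>0}\frac{1-t/a}{\ln(x/t)}\le\rho(a,b)\,\frac{\ln(1/a)}{\ln(x/a)}.
$$
The right side tends to $\rho(a,b)$ as $c\to0$. Apply Theorem 4(2).

*Part 3.* Let $A$ be the earnings of Algorithm 2. It tries $x=\mathbf 1$, so $A\ge1/H$. The envelope $m$ is at least the one in part 1, so (12) gives
$$
X:=\langle\lambda^\circ,x^\circ\rangle\le(1+3U_0)/4.
$$
If $A\ge X$, then $A\ge U_0$. Otherwise use (9) with $\beta=\ln(X/A)\le\ln H$. The ratio $g=U_0/A$ satisfies
$$
g\le1+\ln\frac{H+3g}4+\eta(1+\ln H).
$$
The function $g-\ln(H+3g)$ is strictly increasing for $g\ge1$. Hence $g\le g_3+\epsilon$ for small $\eta$.

For hardness, put $\ell=1/H$. Take one bus whose price is 1 for $t\le\ell$, is $\ell/t$ for $\ell\le t\le1$, and is $\ell$ for $t\ge1$. Then $R_0=\ell$. Let $x=\lambda=(1+g_2\ell)/2$. Since $1\le g_2\le H$, we have $x\le1$, $x^2\ge\ell$ and $m(x,\lambda)=g_2\ell$. By (10),
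$$
W=\ell\Big(1+\ln\frac{x^2}{\ell}\Big)>\ell\Big(1+\ln\frac{H+2g_2}4\Big)=g_2\ell .
$$
Round the curve down to a fine rational staircase within the band. The point remains strict, with value greater than $g_2R_0$. Theorem 3 completes the proof. ∎

### G. Proof of Theorem 7

*Upper bound.* Put $a=1-\tau$ and $t=1-\sqrt\tau<a$. For $x\in[aT,T]^k$ and $\lambda\in\partial v(x)$,
$$
\langle\lambda,x\rangle\le v(x)-v(tT\mathbf 1)+tT\langle\lambda,\mathbf 1\rangle\le v(T\mathbf 1)-v(tT\mathbf 1)+\tfrac ta\langle\lambda,x\rangle .
$$
Therefore
$$
(1-t/a)\,R(T)\le\int_t^1r(uT)\,\frac{du}u .
$$
Let $f$ be the density of $T$, extended by zero beyond 1. For $0<u\le1$, the density of $uT$ is $f(s/u)/u\le f(s)/u$. Hence $\mathbb E\,r(uT)\le\mathbb E\,r(T)/u$, and
$$
\mathbb E\,R(T)\le\frac{1/t-1}{1-t/a}\,\mathbb E\,r(T)=\frac{1+\sqrt\tau}{1-\sqrt\tau}\,\mathbb E\,r(T).
$$
At one bus the price is nonincreasing in $x$, so $R(T)\le r(aT)/a$ almost surely. This gives the factor $a^{-2}$.

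*Sharpness.* Let $T$ be uniform, and choose a rational $\eta>0$ with $(1+\eta)(1-\sqrt\tau)<1$. Take $J+1$ buses of equal weight, put $t_j=(1+\eta)^{-j}$, and let
$$
v(x)=\min_{0\le j\le J}\Big(\frac{x_j}{t_j^2}-\frac2{t_j}\Big).
$$
After a change of currency, this is a market with band $[0,1]$. Term $j$ is the tangent at $t_j$ to the concave function $-1/x_j$. When it is the unique smallest term, the revenue is $x_j/t_j^2$.

Without curtailment and for $T\ge t_J$, the smallest term belongs to a grid point adjacent to $T$. Thus $r(T)\le(1+\eta)^2/T$. For $T<t_J$ we have $r(T)=T/t_J^2$. Hence
$$
\mathbb E\,r(T)\le(1+\eta)^2\ln(1/t_J)+\tfrac12 .
$$

For $T\ge t_J/(1-\sqrt\tau)$, choose $j$ with
$$
(1-\sqrt\tau)T<t_j\le(1+\eta)(1-\sqrt\tau)T,
$$
and curtail only bus $j$, to $aT$. Since $(t_j-T)^2<\tau T^2$, term $j$ is now less than $-1/T$. All other terms are at least $-1/T$. The revenue is therefore
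$$
\frac{aT}{t_j^2}\ge\frac{1+\sqrt\tau}{1-\sqrt\tau}\cdot\frac1{(1+\eta)^2\,T}.
$$
Integrate over $T$, let $J\to\infty$, and then let $\eta\to0$. The ratio of expected revenues approaches $(1+\sqrt\tau)/(1-\sqrt\tau)$. Lemma 1 realizes these markets as planar networks of maximum degree three. ∎
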